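# Minimax Rates for Off-Environment Policy Evaluation: How the Sim2Real Gap Sets the Cost of Weight Error

Claude

*Autonomous unpublished manuscript*

## Abstract

A simulator and a log of real transitions are often all that is available for judging a robot policy before deployment. Katdare, Jiang and Driggs-Campbell combine the two by writing the marginalized importance sampling (MIS) weight as a product of two learned factors. Their error bound decays as $n^{-1/4}$ and requires the first factor to be realizable, and its statistical terms do not shrink as the simulator improves. We give an estimator for which the cost of a weight error $\varepsilon$ is scaled down by the Sim2Real gap. For a small value class and fixed horizon and coverage, its error is, up to logarithms,
$$n^{-1/2}+\Delta\,\varepsilon^2\min\{1,\ (n\Delta^2\varepsilon^2)^{-\alpha}\}.$$
Here $\Delta$ is the distance between the real and simulated Q-functions, and $\alpha\in[0,1/2]$ is determined by the Rényi divergence between the two dynamics. The estimator knows neither, and $\alpha=0$ is always valid. The full bound also covers simulators that fail on part of the state space. A matching lower bound shows that the rate is minimax optimal up to logarithms.

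## 1 Introduction

Reinforcement learning policies for robots are usually trained in simulation, and their real return is unknown until they are deployed. Off-policy evaluation (OPE) estimates that return from logged data. MIS methods do so by reweighting each transition with the ratio between the policy's occupancy and the data distribution [2, 3].

Katdare et al. [1] bring the simulator into MIS. They factor the ratio as $\beta\cdot w$, where $\beta$ carries the data distribution to the simulated occupancy and $w$ carries the simulated occupancy to the real one. The factors are learned in classes $\mathcal F$ and $\mathcal W$, with a value class $\mathcal Q$ as discriminator. Their Theorem 4.1 bounds the error by an approximation term for $\mathcal W$ plus, omitting range constants,
$$\sqrt{\|\beta\|_\infty\big(\mathcal R_n(\mathcal F)+n^{-1/2}\big)}+\mathcal R_n(\mathcal W,\mathcal Q)+n^{-1/2},$$
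where $\mathcal R_n$ is Rademacher complexity. This leaves two issues. (1) *Sensitivity to the weights:* $\beta$ must lie in $\mathcal F$ and stay away from zero, and the first term is then of order $n^{-1/4}$ at best. (2) *No reward for a good simulator:* none of these terms decreases with the Sim2Real gap.

Recent OPE methods reduce the effect of a weight error $\varepsilon$ to $\varepsilon^2$ [8, 9]. They use no simulator, so the second issue remains.

We determine how much further a simulator can reduce this cost. (1) We construct an estimator in which the simulator controls the large errors of a candidate Q-function and the weights control the small ones (Section 4). (2) We prove a bound that adapts to the unknown gap, with no realizability assumption on $\mathcal F$ or $\mathcal W$ and no lower bound on $\beta$ (Theorem 4.1). (3) We prove that its joint dependence on the sample size, the weight error and the gap is optimal (Theorem 5.1).

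## 2 Preliminaries

As in [1], the real environment and the simulator share states, actions, rewards, a discount $\gamma\in(0,1)$ and a known initial distribution $d_0$. Their dynamics are $P_{te}$ (unknown) and $P_{tr}$ (known). The set $\mathcal X=\mathcal S\times\mathcal A$ is finite, and no bound depends on its size. We absorb the target policy $\pi$ into $d_0$ and the two kernels, so that they act on $\mathcal X$.

Let $d$ and $\nu$ be the normalized discounted occupancies of $\pi$ under $P_{te}$ and $P_{tr}$, and let $Q_{te},Q_{tr}$ be the Q-functions. Put $H=1/(1-\gamma)$ and $J_0(\phi)=(1-\gamma)\mathbb E_{d_0}[\phi]$. The goal is to estimate $J=J_0(Q_{te})$. The flow equations state that, for every $\phi$,
$$\mathbb E_d[\phi-\gamma P_{te}\phi]=J_0(\phi)=\mathbb E_\nu[\phi-\gamma P_{tr}\phi].\tag{1}$$

**Data and Weights:** We have three independent batches of $n$ i.i.d. real transitions $(x,r,x')$, with $x\sim\mu$ and $\mu$ unknown. We draw the action in $x'$ from $\pi$ ourselves. Batch averages are written $\mathbb E_1,\mathbb E_2,\mathbb E_3$. The two factors are $\beta=\nu/\mu$ and $w=d/\nu$. We write $\phi'=\phi(x')$ and
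$$Z_q=q-r-\gamma q',\qquad e_q(x)=\mathbb E[Z_q\mid x].$$
By (1), $J_0(q)-J=\mathbb E_d[e_q]$.

**Measuring Weight Error:** For nonnegative measures $a,b$, let $\mathbb E_a\phi=\sum a\phi$, $\|\phi\|_{p,a}=(\mathbb E_a|\phi|^p)^{1/p}$, $\|\phi\|_a=\|\phi\|_{2,a}$ and $\mathrm{Hel}(a,b)^2=\sum(\sqrt a-\sqrt b)^2$. For every $K\ge0$,
$$|\mathbb E_a\phi-\mathbb E_b\phi|\le \mathrm{Hel}(a,b)\,(\|\phi\|_a+\|\phi\|_b),\tag{2}$$
$$\|\phi\|_b\le\|\phi\|_a+K\,\mathrm{Hel}(a,b)+\|(|\phi|-K)_+\|_b.\tag{3}$$
The first is Cauchy–Schwarz. The second is the triangle inequality, applied to $|\phi|=\min\{|\phi|,K\}+(|\phi|-K)_+$.

**Measuring the Gap in Dynamics:** For $\alpha\in(0,1/2]$, let $\mathcal P_\alpha$ be the set of kernels $P\ll P_{tr}$ with
$$\gamma\,\mathbb E_{x'\sim P_{tr}(x)}\Big[\Big(\frac{P(x'\mid x)}{P_{tr}(x'\mid x)}\Big)^{1/(1-\alpha)}\Big]\le1\quad\text{for all }x.$$
This is a Rényi ball around $P_{tr}$. We do not assume that it contains $P_{te}$. Instead we define
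$$\kappa_\alpha^2=\min_{P\in\mathcal P_\alpha}\mathbb E_{x\sim\mu}\big[\mathrm{TV}(P_{te}(x),P(x))^2\big].$$
If $\chi^2(P_{te}(x)\,\|\,P_{tr}(x))\le(1-\gamma)/\gamma$ for all $x$, then $\kappa_{1/2}=0$. If $P_{te}\le\Lambda P_{tr}$, then $\kappa_\alpha=0$ for all $\alpha\le\log(1/\gamma)/\log(\Lambda/\gamma)$.

## 3 Related Work

### 3.1 Simulators in Policy Evaluation

(1) **Off-environment evaluation:** The problem and the factorization $\beta\cdot w$ are taken from [1]. (2) **Model selection:** Liu et al. [10] use candidate simulators to predict the sign of a Bellman error, assuming that one candidate is exact. We use the same sign idea with a single inexact simulator. (3) **Robust dynamic programming:** Bounding a backup over a ball of kernels is standard [13]. We use such a bound to build tests, while the target remains the true return.

### 3.2 Off-Policy Evaluation

(1) **Minimax MIS:** The estimators of [3, 4], run on the product of $\mathcal F$ and $\mathcal W$, already have error linear in the weight error.

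(2) **Doubly robust (DR) estimation:** The DR remainder is a product of weight and value errors [6, 7]. The closest work is by van der Laan and Kallus. They show that realizability in a convex log-ratio class suffices to learn the weight [8], and that the learned weight makes fitted Q-evaluation work without Bellman completeness [9]. Their value error is in general linear in the weight error, which leaves a remainder $\varepsilon^2$. They obtain a higher power under a sup-norm interpolation condition on Bellman residuals, which we do not assume.

(3) **Testing:** Our tests come from pairs of candidates, as in [10, 11, 12], and are self-normalized, as in [14]. Our first step combines the penalized minimax loss of [5] with pairwise Hellinger tests in the style of [15].

(4) **Lower bounds:** Value realizability and coverage alone do not permit efficient OPE [16, 17]. Our hard instances use the hidden state types and over-coverage introduced in [16].

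## 4 Gap-Adaptive Estimator

Let $\mathcal U=\{\tilde\beta\tilde w:\tilde\beta\in\mathcal F,\tilde w\in\mathcal W\}\cup\{0\}$. We take the classes to be finite and treat infinite classes in Section 8.1. Fix $\delta\in(0,1/4)$ and a tolerance $\eta\in[0,1]$ for misspecification of $\mathcal Q$, and put
$$\sigma=\eta+\sqrt{\log(n|\mathcal Q|/\delta)/n}.$$

**Estimate the weight:** For $u,v\in\mathcal U$, let $\phi_{u,v}=\min\{u/v-1,1\}$, with value $1$ where $v=0$. Let $\Phi$ consist of all $\phi_{u,v}$, all $\phi_{u,v}+\phi_{u,v}^2/2$, and the constant function $H$. With $D\phi=\phi-\gamma\phi'$, set
$$\hat u=\arg\min_{u\in\mathcal U}\max_{\phi\in\Phi}\Big\{\big|\mathbb E_1[uD\phi]-J_0(\phi)\big|-\tfrac1{24}\mathbb E_1[u(D\phi)^2]\Big\}.\tag{4}$$

**Split the value error:** For a function $f$ and $p\ge2$, define
$$A_pf=(\gamma P_{tr}|f|^p)^{1/p},\qquad M_pf=\max\{|f|,A_pf\}.$$
Suppose that $f$ is the error of a candidate Q-function and $P_{te}\in\mathcal P_{1/p}$. Hölder's inequality gives $|\gamma P_{te}f|\le A_pf$. Wherever $|f|>A_pf$, the real Bellman error therefore has the sign of $f$ and can be tested without weights. This will limit how often $M_pf$ exceeds a threshold $\tau$. Below the threshold we use the weights, whose error then costs only $\varepsilon^2\tau$.

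Accordingly, let $\mathcal H$ consist of the functions
$$\mathrm{sgn}(f)\,(|f|-A_pf)_+,\qquad \hat u\,f\,\mathbf 1\{M_pf\le\tau\},\qquad \hat u\,\mathbf 1\{M_pf>\tau\},\tag{5}$$
for $f\in\mathcal Q-\mathcal Q$, $\ 1/p\in\{i/(2n)\}_{i=1}^n$ and $\tau\in\{i\|f\|_\infty/n\}_{i=1}^n$. A candidate $q\in\mathcal Q$ *survives* if
$$|\mathbb E_2[hZ_q]|\le2\sigma\sqrt{\mathbb E_2[h^2]}\quad\text{for all }h\in\mathcal H.$$

**Final estimator:** Let $\hat q$ be a survivor closest to $Q_{tr}$ in sup norm, or any candidate if none survives. Return
$$\hat J=J_0(\hat q)-\mathbb E_3[\hat uZ_{\hat q}].$$

**Sample Complexity Guarantee:** We need two assumptions. The first includes a choice of units for the rewards.

**Assumption 1 (Boundedness).** Rewards lie in $[0,1-\gamma]$, members of $\mathcal Q$ lie in $[0,1]$, and members of $\mathcal U$ lie in $[0,C]$, where $C\ge1$.

**Assumption 2 (Approximate realizability of $\mathcal Q$).** Some $\bar q\in\mathcal Q$ has $\|\bar q-Q_{te}\|_\infty\le\eta$.

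Define the value gap, the coverage constant (which may be infinite) and the weight error by
$$\Delta=\|Q_{te}-Q_{tr}\|_\infty+\eta,\qquad B=\max\{C,\|\beta\|_\infty\|w\|_\infty\},$$
$$\varepsilon_0=\min_{u\in\mathcal U}\mathrm{Hel}(u\mu,d),\qquad \varepsilon^2=\min\Big\{1,\ H\Big(\varepsilon_0^2+\frac{C\log(|\mathcal U|/\delta)}{n}\Big)\Big\}.$$
If $\beta\in\mathcal F$ and $w\in\mathcal W$, then $\varepsilon_0=0$.

**Theorem 4.1.** *There is a universal constant $c$ such that the following holds. Suppose Assumptions 1 and 2 hold and $n\ge\max\{3,C\log(|\mathcal U|/\delta)\}$. With probability at least $1-4\delta$, simultaneously for all $\alpha\in(0,1/2]$,*
$$|\hat J-J|\le c\left[\sqrt{\frac{C\log(1/\delta)}{n}}+\varepsilon\min\{\Delta,\sqrt{CH}\,\sigma\}+\Delta\,\varepsilon^2\rho_\alpha\right],$$
*where*
$$\rho_\alpha=\min\left\{1,\ H\log n\left(\frac{B\,(\sigma^2/\Delta^2+\kappa_\alpha^2)}{\varepsilon^2}\right)^{\alpha}\right\}.$$

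Every term that involves a function class vanishes as $\Delta\to0$. The estimator is not given $\Delta$, $\alpha$, $\kappa_\alpha$, $B$ or $\varepsilon_0$. If the weight classes are too large for the condition on $n$, or are unavailable, take $\mathcal U=\{0\}$ and $C=1$, which gives $\varepsilon=1$.

Table 1 compares the excess over $n^{-1/2}$ with earlier bounds.

*Table 1: Cost of weight error, up to logarithms. The classes are realizable, $\mathcal Q$ is small, $\mathcal R_n(\mathcal F)\asymp\varepsilon$, $\kappa_\alpha=0$, and $\gamma,B$ are fixed. Earlier results are taken under their own conditions.*

| Method | Cost | Example: $\varepsilon^2=n^{-1/3}$, $\Delta\asymp1$ |
|---|---|---|
| Two-step MIS [1] | $\varepsilon^{1/2}$ | $n^{-1/12}$ |
| Minimax MIS [3, 4] | $\varepsilon$ | $n^{-1/6}$ |
| DR with [8, 9] | $\varepsilon^2$ | $n^{-1/3}$ |
| Theorem 4.1 | $\Delta\varepsilon^2\min\{1,(n\Delta^2\varepsilon^2)^{-\alpha}\}$ | $n^{-(1+2\alpha)/3}$ |

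## 5 Lower Bounds

A *family* is a set of real environments and data distributions that share one simulator, reward function, $d_0$, policy and choice of classes. The estimator knows all the shared objects. Below, $c_\gamma>0$ depends only on $\gamma$.

**Theorem 5.1.** *Let $n\ge1$, $\Delta\in[n^{-1/2},1]$, $\alpha\in(0,1/2]$, $\kappa\in[0,1]$ and $N\ge2500$. Put $\bar\varepsilon^2=\min\{1,(\log N)/n\}$. In each case below there is a family whose members satisfy*
$$Q_{te}\in\mathcal Q,\quad w\in\mathcal W,\quad \|\beta\|_\infty\le2,\quad\|w\|_\infty\le4,\quad\|Q_{te}-Q_{tr}\|_\infty\le\Delta,\quad\kappa_\alpha\le\kappa,$$
*such that every estimator based on $n$ real transitions has, on some member, error at least $c_\gamma E$ with probability at least $1/4$.*

*(a) With $\mu=\nu$, $\mathcal F=\{1\}$, $|\mathcal W|\le N$ and $|\mathcal Q|=2$:*
$$E=n^{-1/2}+\Delta\bar\varepsilon^2\min\Big\{1,\Big(\frac{1/(n\Delta^2)+\kappa^2}{\bar\varepsilon^2}\Big)^\alpha\Big\}.$$

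*(b) With $\mu=\nu$, $\mathcal F=\{1\}$ and $|\mathcal W|,|\mathcal Q|\le N$: $\ E=\bar\varepsilon\min\{\Delta,\bar\varepsilon\}$.*

*(c) With $|\mathcal W|,|\mathcal Q|\le2$ and no class $\mathcal F$: $\ E=\Delta(n\Delta^2)^{-\alpha}$.*

*When $\kappa=0$, all members also satisfy $P_{te}\le\gamma^{1-1/\alpha}P_{tr}$.*

Part (a) matches Theorem 4.1 up to logarithms of $n$, and part (b) shows that the middle term of that theorem is needed. For a small value class, fixed $\gamma$ and $B$, and $\kappa_\alpha=0$, two conclusions follow, both up to logarithms.

**How accurate the weights must be:** The minimax error is $n^{-1/2}$ exactly when
$$\varepsilon^2\lesssim(n\Delta^2)^{-\frac{1-2\alpha}{2-2\alpha}}.$$
For constant $\Delta$, this moves from the requirement $\varepsilon\lesssim n^{-1/4}$ as $\alpha\to0$ to no requirement at $\alpha=1/2$.

**What realizability of $\beta$ is worth:** Drop that assumption, and suppose that $P_{te}\le\Lambda P_{tr}$ and $\Delta$ is constant. By Theorem 4.1 with $\mathcal U=\{0\}$ and by part (c), the minimax error for $\Lambda\ge1/\gamma$ is $n^{-\log(1/\gamma)/\log(\Lambda/\gamma)}$.

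## 6 Limitations

(1) We count real samples only and treat simulator expectations as exact, whereas [1] draws $n$ simulator samples. If we keep only the tests $\hat uf$ and choose any survivor, no simulator is needed, and the same proof gives Theorem 4.1 with $\Delta=\rho_\alpha=1$. (2) The estimator enumerates the classes, and we report no experiments. (3) We do not claim optimality in $H$, $B$ or $C$. The dependence on $|\mathcal Q|$ is matched only in the regimes of Theorem 5.1.

## 7 Conclusion and Future Work

We have determined, up to logarithms, how the Sim2Real gap scales the cost of inaccurate importance weights, and one estimator attains this rate without knowing the gap. Two natural next steps are a gradient-based version of the tests (5) and an extension to policy optimization.

## 8 Appendix

### 8.1 Case Study: Infinite Classes

Suppose that the classes are infinite and $Q_{te}\in\mathrm{conv}(\mathcal Q)$, as in [1]. Run the estimator on a sup-norm $\eta$-net of $\mathrm{conv}(\mathcal Q)$ and a $(1/n)$-net of $\mathcal U$ that contains $0$. The second net increases $\varepsilon_0$ by at most $n^{-1/2}$, so Theorem 4.1 holds with covering numbers in place of cardinalities.

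The bound of [1] uses Rademacher complexities and a different approximation term. A value interval in the manner of [4] lets us keep both. Define
$$L(u,\phi)=\mathbb E_\mu[uD\phi]-J_0(\phi),\qquad \mathrm{app}=\inf_{u\in\mathcal U}\sup_{q\in\mathcal Q}|L(u,q)|.$$
When $\beta\in\mathcal F$, $\mathrm{app}$ is at most the approximation term of [1]. Let $\mathcal R_n$ be a known bound on the expected absolute Rademacher complexity of $\{uZ_q:u\in\mathcal U,q\in\mathcal Q\}$, and put $s_n=2\mathcal R_n+C\sqrt{2\log(1/\delta)/n}$. Let $I$ be the closure of the interval
$$\{J_0(q):q\in\mathrm{conv}(\mathcal Q),\ \sup\nolimits_u|\mathbb E_1[uZ_q]|\le s_n\}.$$

**Lemma 8.1.** *With probability at least $1-\delta$, the projection of $\hat J$ onto $I$ has error at most $\min\{|\hat J-J|,\ 2\,\mathrm{app}+2s_n\}$.*

*Proof.* By symmetrization and McDiarmid's inequality, with probability at least $1-\delta$ we have $|(\mathbb E_1-\mathbb E_\mu)[uZ_q]|\le s_n$ for all $u,q$. This extends to $\mathrm{conv}(\mathcal Q)$ because $Z_q$ is affine in $q$. Hence $J\in I$, and projecting cannot increase the error. For any feasible $q$ and any $u$,
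$$J_0(q)-J=\mathbb E_\mu[uZ_q]-L(u,q)+L(u,Q_{te}),$$
and the first term is at most $2s_n$ in absolute value. Take the infimum over $u$. ∎

The projected estimator thus satisfies Theorem 4.1. It also retains the approximation term of [1] up to a factor of two, with no square root on the complexity term.

### 8.2 Proof of Theorem 4.1

Throughout, $c$ is a universal constant that may change from line to line, and $\hat d=\hat u\mu$. We use Bernstein's inequality in the following form. If $|Y|\le K$, then with probability at least $1-2e^{-\ell}$, the average of $n$ i.i.d. copies of $Y$ is within $\sqrt{2\ell\,\mathbb E[Y^2]/n}+2K\ell/n$ of $\mathbb EY$.

The first two lemmas handle sampling error. The last two are deterministic.

**Lemma 8.2 (Weights).** *With probability at least $1-\delta$, $\ \mathbb E_\mu\hat u\le c$ and $\mathrm{Hel}(\hat d,d)\le c\varepsilon$.*

*Proof.* Let $L$ be as in Section 8.1, let $V(u,\phi)=\mathbb E_\mu[u(D\phi)^2]$, and let $t=\varepsilon_0^2+C\log(|\mathcal U|/\delta)/n$. Since $0\in\mathcal U$, we have $\varepsilon_0\le1$ and so $t\le2$.

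Every $\phi\in\Phi$ has $|D\phi|\le2$. Thus $uD\phi$ and $u(D\phi)^2$ are bounded by $4C$ and have second moments at most $4CV$. Apply Bernstein's inequality, a union bound and AM–GM. With probability at least $1-\delta$, for all $(u,\phi)$, the expression in braces in (4) lies between
$$|L|-V/16-ct\qquad\text{and}\qquad|L|-V/48+ct.$$

Let $v$ attain $\varepsilon_0$. By (1), $L(v,\phi)$ is the difference between the integrals of $D\phi$ under $v\mu\times P_{te}$ and $d\times P_{te}$. These measures are at Hellinger distance $\varepsilon_0$, so (2) and (3) give
$$|L(v,\phi)|\le2\varepsilon_0\sqrt{V(v,\phi)}+2\varepsilon_0^2\le V(v,\phi)/48+ct.\tag{6}$$
The objective (4) is therefore at most $ct$ at $v$, and hence at $\hat u$. This yields
$$|L(\hat u,\phi)|\le V(\hat u,\phi)/16+ct\qquad\text{for all }\phi\in\Phi.\tag{7}$$
For $\phi\equiv H$, (7) reads $|\mathbb E_\mu\hat u-1|\le\mathbb E_\mu\hat u/16+ct$. So $\mathbb E_\mu\hat u\le c$, and consequently $\mathrm{Hel}(\hat d,d)\le c$.

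Now take $\phi=\phi_{\hat u,v}$ and $\tilde\phi=\phi+\phi^2/2$. Fix $x$, evaluate $\hat u,v,\phi$ there, and put $\psi(y)=(\hat u-v)y-vy^2/2$. We claim that
$$\psi(\phi)-\psi(y)\ge\tfrac16(\hat u+v)(\phi-y)^2\qquad\text{for }y\in[-1,1].\tag{8}$$
If $\hat u\le2v$, the left side equals $v(\phi-y)^2/2$, and $v\ge(\hat u+v)/3$. If $\hat u>2v$, then $\phi=1$ and the left side equals
$$(1-y)\big[\hat u-2v+v(1-y)/2\big]\ge(\hat u-v)(1-y)^2/2,$$
where $\hat u-v\ge(\hat u+v)/3$. This proves (8).

Let $\Gamma=(1-\gamma)\phi^2+\gamma(\phi-\phi')^2$ and $S=\mathbb E_\mu[(\hat u+v)\Gamma]$. Using (8) at $y=0$ and at $y=\phi'$,
$$\hat uD\phi-vD\tilde\phi=\psi(\phi)-\gamma\psi(\phi')\ge\tfrac16(\hat u+v)\Gamma.$$
Since $J_0(\tilde\phi)\ge J_0(\phi)$, it follows that $S/6\le L(\hat u,\phi)-L(v,\tilde\phi)$.

Jensen's inequality gives $(D\phi)^2\le\Gamma$. It also gives $(D\tilde\phi)^2\le4\Gamma$, because $y+y^2/2$ is $2$-Lipschitz on $[-1,1]$ and vanishes at $0$. So (6) and (7) imply $S/6\le S/12+ct$, that is, $S\le ct$.

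Finally, $(\sqrt{\hat u}-\sqrt v)^2\le(\hat u+v)\phi^2$ in both cases above. Hence $\mathrm{Hel}(\hat d,v\mu)^2\le HS\le cHt$, and the triangle inequality finishes the proof. ∎

From here on, let
$$f=\hat q-\bar q,\qquad F=\|f\|_\infty,\qquad e=e_{\hat q}-e_{\bar q}=f-\gamma P_{te}f.$$

**Lemma 8.3 (Tests).** *Given the first batch, with probability at least $1-2\delta$ we have $F\le\min\{1,2\Delta\}$ and*
$$|\mathbb E_\mu[he]|\le c\,(\sigma\|h\|_\mu+\sigma^2\|h\|_\infty)\qquad\text{for all }h\in\mathcal H.\tag{9}$$

*Proof.* There are at most $3n^2|\mathcal Q|^3$ pairs $(h,q)$. Condition on the points $x$ of the second batch. Since $r+\gamma q'\in[0,1]$, Hoeffding's inequality shows that
$$|\mathbb E_2[h(Z_q-e_q)]|\le2(\sigma-\eta)\sqrt{\mathbb E_2h^2}$$
fails for a given pair with probability at most $2(\delta/(n|\mathcal Q|))^8$. So it holds for all pairs with probability at least $1-\delta$.

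As $|e_{\bar q}|\le2\eta$, the candidate $\bar q$ survives. Hence $\|\hat q-Q_{tr}\|_\infty\le\|\bar q-Q_{tr}\|_\infty\le\Delta$, which bounds $F$. Since $\hat q$ survives, we also get $|\mathbb E_2[he]|\le4\sigma\sqrt{\mathbb E_2h^2}$.

Apply Bernstein's inequality to $h^2$ and to $h(e_q-e_{\bar q})$ for all pairs. With probability at least $1-\delta$,
$$\sqrt{\mathbb E_2h^2}\le c(\|h\|_\mu+\sigma\|h\|_\infty),\qquad|(\mathbb E_2-\mathbb E_\mu)[he]|\le c(\sigma\|h\|_\mu+\sigma^2\|h\|_\infty).$$
Together these give (9). ∎

We now work on the events of both lemmas. We may assume $F>0$, since otherwise $e=0$. For a grid pair $(p,\tau)$, write
$$M=M_pf,\qquad G=\{M\le\tau\},\qquad z=\big(|\gamma P_{te}f|-\max\{M,\tau\}\big)_+.$$

**Lemma 8.4 (Large errors are rare).** *For each $\alpha\in(0,1/2]$ there is a grid pair $(p,\tau)$ with $\tau\le c\Delta\rho_\alpha$ and*
$$d(G^c)\le\varepsilon^2,\qquad\mathbb E_d[M\mathbf 1_{G^c}]\le\varepsilon^2\tau,\qquad\max\{\|z\|_d,\|z\|_{\hat d}\}\le2\varepsilon\tau.\tag{10}$$

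*Proof.* The choice $\tau=F$ always satisfies (10), because then $G=\mathcal X$ and $z=0$. Put
$$\bar\sigma=\sigma+F\kappa_\alpha,\qquad X=\frac{B\bar\sigma^2}{F^2\varepsilon^2}\ge\frac1n.$$
The quantity $FX^\alpha$ is nondecreasing in $F$, and $F\le2\Delta$. So it suffices to find $\tau\le c\min\{F,FX^\alpha H\log n\}$.

If $B=\infty$ or $\alpha<1/(2n)$, then $X^\alpha\ge1/2$ and $\tau=F$ will do. Otherwise let $1/p$ be the largest grid value not exceeding $\alpha$. Then $X^{1/p}\le n^{1/(2n)}X^\alpha\le2X^\alpha$.

Let $P$ attain $\kappa_\alpha$, and let $k(x)=\mathrm{TV}(P_{te}(x),P(x))$. Hölder's inequality for the measure $\gamma P_{tr}(x)$ gives $|\gamma Pf|\le A_{1/\alpha}f$. This measure has mass less than one, so $A_{1/\alpha}f\le A_pf$. Therefore
$$|\gamma P_{te}f|\le A_pf+2Fk.\tag{11}$$

Let $g=(|f|-A_pf)_+$. By (11), the first test in (5) satisfies $he\ge g^2-2Fkg$. Then (9) gives
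$$\|g\|_\mu^2\le(c\sigma+2F\kappa_\alpha)\|g\|_\mu+c\sigma^2,$$
so $\|g\|_\mu\le c\bar\sigma$. Since $g\le F$ and $p\ge2$,
$$\|g\|_{p,\nu}\le cF\big(\|\beta\|_\infty\bar\sigma^2/F^2\big)^{1/p}.$$

On nonnegative functions, $A_p$ is monotone and subadditive. It satisfies $\|A_p\phi\|_\infty\le\gamma^{1/p}\|\phi\|_\infty$ and, by (1), $\|A_p\phi\|_{p,\nu}\le\|\phi\|_{p,\nu}$. Iterating $|f|\le g+A_pf$ for $T=\lceil H\log n\rceil$ steps gives $|f|\le\sum_{i<T}A_p^ig+A_p^Tf$. As $\gamma^T\le1/n$,
$$\|f\|_{p,\nu}\le T\|g\|_{p,\nu}+Fn^{-1/p}.$$
Now $1/n\le\|\beta\|_\infty\bar\sigma^2/F^2$ and $\|M\|_{p,d}\le2\|w\|_\infty^{1/p}\|f\|_{p,\nu}$. So for a universal $c_1\ge1$,
$$\|M\|_{p,d}\le\varepsilon^{2/p}\tau_0,\qquad\text{where }\tau_0=c_1FX^{1/p}H\log n.$$

If $\tau_0\ge F$, take $\tau=F$. Otherwise $X<1$, and we take the smallest grid value $\tau\ge\tau_0$. Since $\tau_0\ge F/n$, we have $\tau\le2\tau_0$. The bound $\mathbb E_dM^p\le\varepsilon^2\tau^p$ gives the first two parts of (10) by Markov's inequality. For the third, (11) gives $z\le2Fk$, and both $d$ and $\hat d$ are at most $B\mu$. Both norms are therefore at most
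$$2\sqrt B\,F\kappa_\alpha\le2\varepsilon FX^{1/2}\le2\varepsilon FX^{1/p}\le2\varepsilon\tau.\qquad∎$$

**Lemma 8.5 (Bias).** *If a grid pair satisfies (10), then $|\mathbb E_de-\mathbb E_{\hat d}e|\le c(\varepsilon\sqrt{CH}\sigma+\varepsilon^2\tau)$.*

*Proof.* Put $a=\|e\mathbf 1_G\|_d$ and $b=\|f\mathbf 1_G\|_d$. We first bound $a$.

The Huber function $\Psi(y)=y^2-(|y|-\tau)_+^2$ is convex and satisfies $0\le\Psi(y)\le\min\{y^2,2\tau|y|\}$. By Jensen's inequality, (1) and (10),
$$\mathbb E_d\Psi(\gamma P_{te}f)\le\mathbb E_d\big[P_{te}\Psi(\gamma f)\big]\le\gamma^{-1}\mathbb E_d\Psi(\gamma f)\le\gamma b^2+2\varepsilon^2\tau^2.$$
On $G$ we have $(\gamma P_{te}f)^2=\Psi(\gamma P_{te}f)+z^2$. Integrating the identity $2fe=e^2+f^2-(\gamma P_{te}f)^2$ over $G$ therefore gives
$$a^2+b^2/H\le2\,\mathbb E_d[fe\mathbf 1_G]+6\varepsilon^2\tau^2.\tag{12}$$

On $G$ we also have $|f|\le\tau$ and $|e|\le2\tau+z$. By (3), (10) and Lemma 8.2,
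$$\|f\mathbf 1_G\|_{\hat d}\le b+c\varepsilon\tau,\qquad\|e\mathbf 1_G\|_{\hat d}\le a+c\varepsilon\tau.$$
Then (2) yields
$$|(\mathbb E_d-\mathbb E_{\hat d})[e\mathbf 1_G]|\le c\varepsilon(a+\varepsilon\tau),\qquad|(\mathbb E_d-\mathbb E_{\hat d})[fe\mathbf 1_G]|\le c\varepsilon\tau(a+\varepsilon\tau).\tag{13}$$
The second test in (5) has $\|h\|_\mu\le\sqrt C\|f\mathbf 1_G\|_{\hat d}$ and $\|h\|_\infty\le C$. So (9) gives
$$|\mathbb E_{\hat d}[fe\mathbf 1_G]|\le c\big(\sqrt C\sigma(b+\varepsilon\tau)+C\sigma^2\big).$$
Substitute this and (13) into (12), and absorb the terms linear in $a$ and $b$ by AM–GM. The result is $a\le c(\sqrt{CH}\sigma+\varepsilon\tau)$. By (13), the contribution of $G$ is as claimed.

On $G^c$ we have $|e|\le2M+z$. So (10) and Cauchy–Schwarz give $|\mathbb E_d[e\mathbf 1_{G^c}]|\le4\varepsilon^2\tau$. By (3), $\hat d(G^c)\le c\varepsilon^2$. Using either $|e|\le2$ or (9) for the third test in (5),
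$$|\mathbb E_{\hat d}[e\mathbf 1_{G^c}]|\le c\min\{\varepsilon^2,\ \varepsilon\sqrt C\sigma+C\sigma^2\}\le c\,\varepsilon\sqrt C\sigma.\qquad∎$$

**Completing the proof.** Since $J_0(\hat q)-J=\mathbb E_d[e_{\hat q}]$,
$$\hat J-J=(\mathbb E_d-\mathbb E_{\hat d})[e]+(\mathbb E_d-\mathbb E_{\hat d})[e_{\bar q}]-(\mathbb E_3-\mathbb E_\mu)[\hat uZ_{\hat q}].$$
We bound each term in absolute value.

- The first is at most $c(\varepsilon\sqrt{CH}\sigma+\Delta\varepsilon^2\rho_\alpha)$ by Lemmas 8.4 and 8.5. It is also at most $c\varepsilon\Delta$, by (2) and $|e|\le4\Delta$.
- The second is at most $c\varepsilon\eta\le c\varepsilon\min\{\Delta,\sigma\}$, by (2).
- In the third, $|\hat uZ_{\hat q}|\le C$, and the second moment is at most $C\,\mathbb E_\mu\hat u\le cC$. Since $C\log(1/\delta)\le n$, Bernstein's inequality bounds it by $c\sqrt{C\log(1/\delta)/n}$ with probability at least $1-\delta$.

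The total failure probability is at most $4\delta$, and none of the events depends on $\alpha$. ∎

### 8.3 Proof of Theorem 5.1

**Common structure.** There is one action, a start state $o$, and absorbing states $\top,\bot$. The rewards are $1-\gamma$ at $\top$, $0$ at $\bot$ and $(1-\gamma)/2$ elsewhere. The centered value $v=Q-1/2$ is then $1/2$ at $\top$ and $-1/2$ at $\bot$, and satisfies $v=\gamma Pv$ elsewhere.

To *exit with bias $b$* means to move to $\top$ with probability $1/2+b$ and to $\bot$ otherwise. The next centered value then has mean $b$. All exits in the simulator have bias $0$, so the simulated centered value vanishes off $\{\top,\bot\}$.

We set $d_0(o)=m\le1/2$ and split the remaining mass equally between $\top$ and $\bot$. Then $\nu\ge1/4$, and so $w\le4$, at both absorbing states.

Put $\lambda=(1-\gamma)/2$ and $\Lambda=\gamma^{1-1/\alpha}$. We have
$$\frac{1+\lambda}{1-\lambda}\le\frac1\gamma\le\Lambda,\qquad\gamma\Lambda^{\alpha/(1-\alpha)}=1.$$
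The second relation shows that $P\le\Lambda P_{tr}$ implies $P\in\mathcal P_\alpha$.

Real environments are indexed by a hidden coordinate $j\in\{1,\dots,K\}$ and a sign. The return $J_\pm$ will depend only on the sign. The classes $\mathcal W$ and $\mathcal Q$ list the true functions of all members. We use Le Cam's bound: if the two data laws, averaged over $j$, are within total variation $1/2$, then every estimator errs by at least $|J_+-J_-|/2$ with probability at least $1/4$ on some member.

**Hiding the coordinate.** The state space contains *labels* $y\in\{0,1\}^K$, and each transition involves at most one label. Let $\omega$ be a transition with its label replaced by a blank symbol. For each sign, the one-sample laws $\mathbb P_j$ below will have two properties, for some $\theta\le1/2$:

- The law of $\omega$ does not depend on $j$.
- When a label is present, its coordinates other than $j$ are i.i.d. Bernoulli$(\theta)$ and independent of $(\omega,y_j)$.

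Let the *reference law* $\mathbb P_0$ have the same law of $\omega$, with all coordinates i.i.d. Bernoulli$(\theta)$ given $\omega$. Then $\ell_j=d\mathbb P_j/d\mathbb P_0$ depends only on $(\omega,y_j)$ and has conditional mean $1$ given $\omega$. So $\mathbb E_0[\ell_i\ell_j]=1$ for $i\ne j$, and
$$\chi^2\Big(\frac1K\sum_j\mathbb P_j^n\,\Big\|\,\mathbb P_0^n\Big)\le\frac{\max_j(\mathbb E_0\ell_j^2)^n}{K}.\tag{14}$$
Suppose $K=\lfloor N/2\rfloor$ and $\mathbb E_0\ell_j^2\le1+\bar\varepsilon^2/2$. Then (14) is at most $3/\sqrt N\le1/16$, so the mixture is within total variation $1/8$ of $\mathbb P_0^n$.

**Part (a).** Since $(s+t)^\alpha\le s^\alpha+t^\alpha$, it suffices to prove three separate lower bounds.

*The term with $1/(n\Delta^2)$.* Take $\theta=\lambda$, $m=\lambda\bar\varepsilon^2/2$ and $K=\lfloor N/2\rfloor$, and add a chain of states $x_0,\dots,x_L$.

In the simulator, $o$ moves to a label with i.i.d. Bernoulli$(\theta)$ coordinates. A label moves to $x_0$ with probability $\lambda$. For $t<L$, $x_t$ moves to $x_{t+1}$ with probability $1/\Lambda$. All remaining transitions from labels and chain states are exits. With $\mu=\nu$, a sample contains a label with probability at most $m$, and
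$$\mu(x_L)\le m(\gamma/\Lambda)^L=m\gamma^{L/\alpha}.$$

Put $b=\lambda\Delta/2$ and $\zeta=\gamma^{L+1}b$. The real environment $(j,\pm)$ is as follows.

- The state $o$ draws a label as in the simulator, conditioned on $y_j=0$.
- A label with $y_j=0$ exits with bias $\pm\lambda^2\zeta$.
- A label with $y_j=1$ moves to $x_0$ with probability $\lambda$, and otherwise exits with bias $\mp\lambda\zeta$.
- For $t<L$, $x_t$ moves to $x_{t+1}$ surely. The state $x_L$ exits with bias $\pm b$.

Then $v(x_0)=\pm\zeta$. Because $\lambda\zeta-(1-\lambda)\lambda\zeta=\lambda^2\zeta$, both kinds of label have $v=\pm\gamma\lambda^2\zeta$. So $Q_{te}$ does not depend on $j$, and $|\mathcal Q|=2$. Also $\|Q_{te}-Q_{tr}\|_\infty\le b\le\Delta$, and
$$J_+-J_-=2(1-\gamma)m\gamma^2\lambda^2\zeta\ge c_\gamma\, m\Delta\gamma^L.\tag{15}$$

The ratio $P_{te}/P_{tr}$ is $\Lambda$ along the chain and at most $(1+\lambda)/(1-\lambda)$ elsewhere, so $\kappa_\alpha=0$. The weight $w$ is $1$ at $o$, at most $2$ on labels and $0$ on the chain. Finally, $|\mathcal W|\le2K\le N$.

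The two hiding properties hold by construction. We have $\ell_j\le1/\theta$, with $\ell_j=1$ when no label is present. So $\mathbb E_0\ell_j^2\le1+m/\theta=1+\bar\varepsilon^2/2$.

A label drawn from $\mu$ has $y_j=1$ with probability $\lambda$. Its net exit bias is therefore
$$\pm\big[(1-\lambda)\lambda^2\zeta-\lambda(1-\lambda)\lambda\zeta\big]=0.$$
Hence the two reference laws differ only in the transition out of $x_L$. For $b\le1/4$, the KL divergence between exits with biases $b$ and $-b$ is at most their $\chi^2$ divergence, which is at most $64b^2/3$.

Let $L\ge0$ be smallest with $nm\Delta^2\gamma^{L/\alpha}\le1/16$. Since $b\le\Delta/4$, the $n$-sample reference laws have KL divergence at most $1/12$. By Pinsker's inequality their total variation is at most $1/4$. The two mixtures are thus within $1/8+1/4+1/8=1/2$.

Minimality of $L$ gives $\gamma^L\ge(\gamma/4)\min\{1,(nm\Delta^2)^{-\alpha}\}$. By (15), the error is at least $c_\gamma\Delta\bar\varepsilon^2\min\{1,(n\Delta^2\bar\varepsilon^2)^{-\alpha}\}$.

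*The term with $\kappa>0$.* Modify the end of the chain. In reality, $x_L$ now moves to a new state that the simulator never reaches, and this state exits with bias $\pm b$. Use $\zeta=\gamma^{L+2}b$.

The new state has zero mass under $\mu$, $\nu$ and $d$. So the two reference laws coincide, and the bounds on $\beta$ and $w$ are unchanged. Replacing the real transition at $x_L$ by the simulated one gives a kernel in $\mathcal P_\alpha$, so $\kappa_\alpha^2\le m\gamma^{L/\alpha}$.

Let $L\ge0$ be smallest with $m\gamma^{L/\alpha}\le\kappa^2$. Then $\gamma^L\ge\gamma\min\{1,(\kappa^2/m)^\alpha\}$, and (15) gives the bound $c_\gamma\Delta\bar\varepsilon^2\min\{1,(\kappa^2/\bar\varepsilon^2)^\alpha\}$.

*The term $n^{-1/2}$.* Keep only $o,\top,\bot$, take $m=1/2$, and let $o$ exit with bias $\pm\lambda/(8\sqrt n)$. All the constraints hold, since $\Delta\ge n^{-1/2}$. The $n$-sample KL divergence is at most $1/12$, and $J_+-J_-\ge c_\gamma n^{-1/2}$.

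**Part (b).** Take $\theta=m=1/2$, $K=\lfloor N/2\rfloor$ and $\mu=\nu$. There is no chain, and every label exits. Put
$$\xi_j=2y_j-1,\qquad a=\lambda\bar\varepsilon/4,\qquad b=\lambda\min\{\Delta,\bar\varepsilon\}/4.$$
In environment $(j,\pm)$, the state $o$ moves to $y$ with probability $2^{-K}(1+a\xi_j)$, and $y$ exits with bias $\pm b\xi_j$.

All transition ratios are at most $1+\lambda$, the value gap is at most $b$, and each class has at most $2K\le N$ members. For both signs, the reference law is the simulator's transition law under $\nu$. Moreover,
$$\mathbb E_0\ell_j^2\le1+\max\{a^2,4b^2\}\le1+\bar\varepsilon^2/2.$$
The two mixtures are therefore within total variation $1/4$. Since $v(o)=\pm\gamma^2ab$, we have $J_+-J_-\ge c_\gamma\bar\varepsilon\min\{\Delta,\bar\varepsilon\}$.

**Part (c).** Use the first construction of part (a) with $m=1/2$ and with $L$ chosen by the same rule. Make three changes:

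- Set $\theta=\lambda\Lambda^{-L}$.
- In reality, let $o$ move exactly as in the simulator.
- Let $\mu$ equal $\nu$, except that within the label layer the coordinate $y_j$ is Bernoulli$(\lambda)$.

The Q-functions, the bound $P_{te}\le\Lambda P_{tr}$ and (15) are unchanged. We have $\beta\le1/(1-\lambda)\le2$. The weight $w$ equals $1$ on $o$ and on labels, and equals $\theta\Lambda^t\le1$ at $x_t$. At the absorbing states it depends only on the sign. So $|\mathcal W|\le2$.

The hiding properties and the cancellation of exit biases hold as before, and the reference laws are again within total variation $1/4$. No class grows with $K$, so we may take $K\ge16(1+1/\theta)^n$, which makes (14) at most $1/16$. Le Cam's bound and (15) give error at least $c_\gamma\Delta(n\Delta^2)^{-\alpha}$. ∎
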